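# Minimax Average Bellman Error Without Completeness: The Value of a Markov Game Can Be Learned, but Its Equilibrium Cannot

Claude

*Autonomous unpublished manuscript*

***Abstract*— Error bounds for deep approximate policy iteration and for offline learning in Markov games rely on Bellman completeness. We determine what this assumption is needed for. We consider discounted two-player zero-sum games observed along a stationary α-mixing trajectory, and we assume only that a given function class approximates the action-value function of every stationary strategy pair. Under unilateral concentrability, the standard coverage condition for games, the value of the game can be estimated with error of order $H^3\sqrt{C\log N/n_e}$ plus an approximation term. Here $H$ is the effective horizon, $C$ the concentration coefficient, $N$ the size of the class, and $n_e$ the effective sample size. Under the same assumptions, no sample bound independent of the number of states exists for learning an equilibrium strategy. This holds even when the class is linear, the behavior policy is known, and $H$, $C$, and the dimension are absolute constants. When every strategy pair is covered, equilibria become learnable, and ReLU ResNets attain the nonparametric regression rate on Hölder classes. The upper bounds follow from a coupling of any two games that have nearly the same average Bellman errors.**

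***Index Terms*— α-mixing, Bellman completeness, Markov games, minimax loss, nonasymptotic error bound, offline reinforcement learning (RL).**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $a\wedge b$, $a\vee b$, $a_+$ | Minimum, maximum, and $a\vee0$. |
| $a\lesssim b$, $a\asymp b$ | Inequality and equality up to constant factors. |
| $\xi(h)$, $\Vert h\Vert_\xi$ | Integral and $L^2$-norm of $h$ under the measure $\xi$. |
| $\Pi_I t$ | Point of the closed interval $I$ nearest to $t$. |
| $H$, $\kappa$ | $1/(1-\gamma)$ and $1-\sqrt\gamma$, so that $\kappa\ge1/(2H)$. |

## I. INTRODUCTION

Offline reinforcement learning (RL) seeks good decisions from transitions recorded in advance. With one decision maker, the model is a Markov decision process (MDP). With an adversary, it is a zero-sum Markov game [2]. Large state spaces require function approximation in both cases. A basic question is whether it is enough to represent value functions, which is called realizability, or whether the class must also be closed under Bellman updates, which is called completeness.

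The usual analyses of policy and value iteration assume completeness [3], [4], [5]. Kang *et al.* [1] study deep approximate policy iteration with the minimax average Bellman error of Xie and Jiang [6] on a stationary α-mixing trajectory. They bound this weak error under realizability, and then add completeness to convert it into a performance guarantee.

For MDPs, realizability and concentrability do not suffice in general. They fail for unrestricted data distributions [7], and for evaluating a policy from trajectories when only that policy is realizable [8]. Further obstacles arise under partial coverage [9]. On the positive side, Xie and Jiang [10] remove completeness under a stronger, pushforward form of coverage. Tkachuk *et al.* [12], building on [11], remove it when the action-value functions of all policies are linear and complete episodes are observed. Zheng [13] gives an efficient algorithm in that setting.

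For games, the appropriate coverage condition is unilateral concentrability: the data cover every deviation of one player from an equilibrium. With a single player, it asks that all policies be covered. It suffices for learning equilibria in tabular games [14], in linear Markov games [15], and with general complete classes [16]. Completeness holds in all three settings. The results for MDPs suggest that it could be removed here too.

In this work, we show that it can be removed for values and cannot be removed for strategies. The table summarizes the results under realizability of all strategy pairs, with $\nu$ the initial state distribution and $\bar\mu$ the state distribution of the data.

| Coverage | Values | Equilibrium strategies |
|---|---|---|
| Unilateral, from $\nu$ | Game value at the regression rate (Theorem 2) | No sample bound (Theorem 4(a)) |
| Unilateral, from $\nu$ and $\bar\mu$ | Also $Q^*$ at that rate (Theorem 3) | No polynomial bound (Theorem 4(c)) |
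| All pairs, from $\nu$ and $\bar\mu$ | As above | Regression rate (Theorem 3) |

In particular, the theorem of [12] has no two-player analog under unilateral concentrability. Moreover, the value cannot be found by first learning an equilibrium and then evaluating it. To our knowledge, both the value bound and this separation are new.

Technically, we compare two games that explain the data equally well. We construct one strategy pair in each, so that at every state their values differ by no more than the *smallest* difference between their action values. This difference is visible under any behavior policy. Stationarity then turns a small average Bellman error into a small $L^2$ error.

Several ingredients come from earlier work. The values attainable by randomization were studied in [17], and the role of the range of action values was identified in [11]. The $L^2$ contraction under a stationary law is from [18]. Our estimator is a minimum distance estimator [19], uses pairwise comparisons as in [10], and matches models through value predictions as in [20]. The lower bounds hide random types among many states, following [7], [8]. One of them lets the behavior policy depend on the types, in the spirit of [21].

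Section II gives the background, and Section III defines the estimator. Section IV contains the error analysis. Section V states the upper and lower bounds, and Section VI concludes. All proofs are in the Appendix.

## II. BACKGROUND

### A. Zero-Sum Markov Game

Let $\mathcal X$ be a standard Borel state space, $\mathcal A=\mathcal A_1\times\mathcal A_2$ a finite set of joint actions, $P$ a transition kernel, and $\gamma\in[0,1)$. The reward $R\in[0,1]$ has conditional mean $r(x,a)$. Player 1 maximizes the discounted reward and player 2 minimizes it. An MDP is the case $|\mathcal A_2|=1$.

Strategies are stationary and may be randomized. A pair $\pi=(\pi_1,\pi_2)$ has value functions $Q^\pi,V^\pi$ with values in $[0,H]$. For a function $q$ on $\mathcal X\times\mathcal A$, let $q(x,\pi)$ be its average under $\pi$, and put
$$\operatorname{val}q(x)=\max_{\pi_1}\min_{\pi_2}q(x,\pi),\qquad I_q(x)=\Big[\min_a q(x,a),\ \max_a q(x,a)\Big].$$
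The function $Q^*$ solves $Q^*=r+\gamma P\operatorname{val}Q^*$, and $V^*=\operatorname{val}Q^*$. An *equilibrium* is a pair that is a saddle point of $Q^*(x,\cdot)$ at every $x$.

Fix a known initial distribution $\nu$. Define
$$v^*=\nu(V^*),\qquad \underline J(\pi_1)=\inf_{\pi_2}\nu(V^\pi),\qquad \overline J(\pi_2)=\sup_{\pi_1}\nu(V^\pi).$$
The exploitability of $\pi_1$ is $v^*-\underline J(\pi_1)$.

The data $Z_i=(X_i,A_i,R_i,X_i')$, $i\le n$, form a strictly stationary sequence of transitions of the game, with $(X_i,A_i)\sim\mu$. Write $\bar\mu$ for the law of $X_i$ and $\mu P$ for the law of $X_i'$. We assume
$$\gamma\,\mu P\le\bar\mu. \tag{1}$$
A stationary trajectory, as in [1], has $\mu P=\bar\mu$. The discounted occupancy measure of any behavior policy also satisfies (1). Neither $\mu$ nor the behavior policy needs to be known. A *model* $M$ consists of a game and a data distribution.

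*Definition 1 (Concentration Coefficients):* For a state distribution $\xi$, let $d^\pi_\xi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(X_t,A_t)$ for play under $\pi$ started from $\xi$. Let $\bar d^\pi_\xi$ be its state marginal, and let $C_\xi(\pi)$ be the least $C\in[1,\infty]$ with $d^\pi_\xi\le C\mu$. Put $C_\xi(\pi_1)=\sup_{\pi_2}C_\xi(\pi)$ and $C_\xi(\pi_2)=\sup_{\pi_1}C_\xi(\pi)$. The unilateral coefficient is
$$C^{\rm uni}_\xi=\inf_{\text{equilibria }\pi^*}\ C_\xi(\pi_1^*)\vee C_\xi(\pi_2^*).$$
The full coefficient $C^{\rm all}_\xi$ is the least $C$ such that $\bar d^\pi_\xi\le C\mu(\cdot\times\{a\})$ for all $\pi$ and $a$.

Clearly $C^{\rm uni}_\xi\le C^{\rm all}_\xi$. The full coefficient corresponds to the one in [1]. For example, a stationary MDP has $C^{\rm all}_{\bar\mu}\le HC_{\mu,\mu}$ in the notation used there.

### B. Function Class

Let $\mathcal F$ be a set of $N$ measurable functions from $\mathcal X\times\mathcal A$ to $[0,H]$. Infinite classes enter through finite nets. Section IV-B gives such a net made of ReLU ResNets.

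*Assumption 1 (Realizability):* For every pair $\pi$, some $f\in\mathcal F$ satisfies $\|Q^\pi-f\|_\infty\le\varepsilon$.

We assume nothing about the Bellman images of members of $\mathcal F$, about density ratios, or about the complexity of equilibria. Let $\mathfrak M$ be the set of all models on $(\mathcal X,\mathcal A,\gamma)$ that satisfy (1) and Assumption 1. Quantities belonging to a second model $M'$ carry a prime.

## III. MINIMAX AVERAGE BELLMAN ERROR MATCHING

For bounded functions $f,g$, define the next-state target
$$\psi_{f,g}(x)=\Pi_{I_f(x)}\,\Pi_{I_g(x)}\,\operatorname{val}\!\Big(\frac{f+g}2\Big)(x).$$

*Lemma 1:* At every state,

1. $\psi_{f,g}\in I_f$;
2. $|\psi_{f,g}-\psi_{g,f}|\le\min_a|f-g|(\cdot,a)$;
3. $\operatorname{val}(f\wedge g)\le\psi_{f,g}\le\operatorname{val}(f\vee g)$;
4. $|\psi_{f,g}-\psi_{\tilde f,\tilde g}|\le\|f-\tilde f\|_\infty\vee\|g-\tilde g\|_\infty$.

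We use the average Bellman error of $g$ with this target and with test function $f-g$:
$$\mathcal L_M(f,g)=\mathbb E_M\Big[(f-g)(X,A)\,\big\{R+\gamma\psi_{g,f}(X')-g(X,A)\big\}\Big].$$
Let $s_M(f,g)=\|f-g\|_\mu^2$, and let $\widehat{\mathcal L}$ and $\hat s$ be the corresponding sample averages. For a tolerance $\tau>0$, the minimax loss of a model is
$$\widehat{\mathcal D}(M)=\max_{f,g\in\mathcal F}\frac{|\widehat{\mathcal L}(f,g)-\mathcal L_M(f,g)|\ \vee\ |\hat s(f,g)-s_M(f,g)|}{s_M(f,g)+\tau^2}.$$
Call $M\in\mathfrak M$ *consistent* if $\widehat{\mathcal D}(M)<\kappa/6$.

**Algorithm 1** Average Bellman Error Matching

1. Input: the data, $\mathcal F$, $\varepsilon$, $\tau$, and $\nu$.
2. Compute $\widehat{\mathcal L}(f,g)$ and $\hat s(f,g)$ for all $f,g\in\mathcal F$.
3. With the supremum over consistent $M'$ and all $\pi_1$, set
$$\hat v=0\vee\sup_{M',\pi_1}\Big\{\underline J'(\pi_1)-5H\tau\sqrt{C'_\nu(\pi_1)}\Big\}.$$
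4. Find the least integer $k\ge0$ for which some consistent model has unilateral coefficient at most $2^k$, started from its own data state distribution. Let $\widehat Q$ be the function $Q^*$ of such a model, and let $\hat\pi$ be one of its equilibria. If there is no such $k$, use $\widehat Q=0$ and any pair.
5. Output: $\hat v$, $\widehat Q$, and $\hat\pi$.

The outputs can be chosen measurably. Consistency is an open condition on the two finite-dimensional vectors $(\widehat{\mathcal L},\hat s)$ and $(\mathcal L_M,s_M)$. Hence $\hat v$ is lower semicontinuous in the first vector. For each $k$, Step 4 may search a fixed countable list of models whose vectors are dense among those allowed. We make no claim of computational efficiency.

## IV. ERROR ANALYSIS

We first couple two models, then relate the coupled functions to the game values, and finally show that they are close when both models are consistent.

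*Lemma 2 (Coupling):* For any two models $M,M'$, there is a unique pair of bounded measurable functions with
$$q=r+\gamma P\psi_{q,q'},\qquad q'=r'+\gamma P'\psi_{q',q}. \tag{2}$$
Moreover, $q$ is the action-value function of a strategy pair in $M$, and $q'$ is that of a strategy pair in $M'$.

For $e\ge0$, put $G^\pi e(x)=\mathbb E^\pi_x\sum_{t\ge0}\gamma^te(X_t,A_t)$. Jensen's inequality gives
$$\|G^\pi e\|_\xi\le H\|e\|_{d^\pi_\xi}\le H\sqrt{C_\xi(\pi)}\,\|e\|_\mu. \tag{3}$$

*Proposition 1 (Error Propagation):* Let $(q,q')$ solve (2), and let $e=|q-q'|$. The following statements hold in each of the two games. For every $\pi_2$ there is $\pi_1$ such that
$$\operatorname{val}(q\vee q')\le V^\pi+G^\pi e.$$
For every $\pi_1$ there is $\pi_2$ such that
$$\operatorname{val}(q\wedge q')\ge V^\pi-G^\pi e.$$

One player's strategy is fixed in each inequality, so only unilateral coverage is needed to control $G^\pi e$. The next proposition takes the place of completeness.

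*Proposition 2:* Let $\tau\ge5\varepsilon/\kappa$. If $M$ and $M'$ are consistent, then the solution of (2) satisfies
$$\|q-q'\|_\mu\vee\|q-q'\|_{\mu'}\le5\tau.$$

### A. Statistical Error

*Definition 2 (Effective Sample Size):* The data have effective sample size $n_e$ if, whenever $|w|\le b$, $\mathbb Ew(Z_1)^2\le\sigma^2$, and $t\ge1$,
$$\mathbb P\Bigg(\Big|\frac1n\sum_{i=1}^n w(Z_i)-\mathbb Ew(Z_1)\Big|>\sqrt{\frac{\sigma^2t}{n_e}}+\frac{bt}{n_e}\Bigg)\le2e^{-t}.$$

Recall that $\alpha_m$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $j\ge1$, $E\in\sigma(Z_i:i\le j)$, and $F\in\sigma(Z_i:i\ge j+m)$.

*Lemma 3:* Independent data have effective sample size $n/2$. If $\alpha_m\le\bar\alpha\exp(-c_0m^\eta)$, one may take $n_e\asymp n^{\eta/(1+\eta)}$. If in addition $\eta\ge1$, one may take $n_e\asymp n/\log^2n$ for $n\ge2$. The constants depend only on $\bar\alpha,c_0,\eta$.

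From now on, for $\delta\in(0,1)$, set
$$\tau=\frac1\kappa\Bigg(5\varepsilon+6H\sqrt{\frac{\log(4N^2/\delta)}{n_e}}\Bigg). \tag{4}$$

*Theorem 1:* If the true model belongs to $\mathfrak M$, then it is consistent with probability at least $1-\delta$.

*Remark 1:* Only $2N^2$ sample averages have to concentrate. The size of $\mathfrak M$ does not enter.

### B. Approximation Error

Let $\mathcal H^\zeta$ be the Hölder ball of smoothness $\zeta$ and radius $B$ on $[0,1]^d$, as in [1, Definition 4].

*Lemma 4:* Suppose $\mathcal X=[0,1]^d$ and $Q^\pi(\cdot,a)\in\mathcal H^\zeta$ for all $\pi$ and $a$. For $\varepsilon\in(0,1]$, Assumption 1 holds for a class $\mathcal F$ that does not depend on the game, whose members are ReLU ResNets for each action, and for which $\log N\lesssim|\mathcal A|\,\varepsilon^{-d/\zeta}$.

## V. NONASYMPTOTIC ERROR BOUNDS

Our first bound adapts to the coverage that the data happen to have.

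*Theorem 2 (Value):* Assume (1) and Assumption 1. With probability at least $1-\delta$, simultaneously for all $\pi_1$ and $\pi_2$,
$$\underline J(\pi_1)-5H\tau\sqrt{C_\nu(\pi_1)}\ \le\ \hat v\ \le\ \overline J(\pi_2)+5H\tau\sqrt{C_\nu(\pi_2)}. \tag{5}$$
In particular,
$$|\hat v-v^*|\le\sqrt{C^{\rm uni}_\nu}\Bigg(50H^2\varepsilon+60H^3\sqrt{\frac{\log(4N^2/\delta)}{n_e}}\Bigg).$$

Inequality (5) also applies when the covered pair is only approximately optimal, or is optimal only from $\nu$.

*Theorem 3 (Action Values and Strategies):* Under the same assumptions and on the same event,
$$\|\widehat Q-Q^*\|_\mu\le40H\tau\sqrt{C^{\rm uni}_{\bar\mu}}.$$
Moreover, for every $\pi_2$,
$$\big\|(V^*-V^{\hat\pi_1,\pi_2})_+\big\|_\nu\le80H^2\tau\sqrt{C^{\rm all}_\nu\,C^{\rm uni}_{\bar\mu}}.$$
The symmetric bound holds for $\hat\pi_2$.

*Corollary 1:* Assume (1), the hypothesis of Lemma 4, exponential α-mixing, and $C^{\rm all}_\nu\vee C^{\rm uni}_{\bar\mu}<\infty$. Take $n_e$ from Lemma 3, $\varepsilon=1\wedge n_e^{-\zeta/(2\zeta+d)}$, and $\delta=1/n$. Then the expectations of $|\hat v-v^*|$, of $\|\widehat Q-Q^*\|_\mu$, and of $\sup_{\pi_2}\|(V^*-V^{\hat\pi_1,\pi_2})_+\|_\nu$ are
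$$O\big(n_e^{-\zeta/(2\zeta+d)}\big).$$

*Remark 2:* For MDPs, [1, Theorem 4] gives the exponent $\zeta/(4\zeta+2d)$, with $n_e\asymp n^{\eta/(1+\eta)}$, under completeness. Corollary 1 doubles this exponent without completeness. For $\eta\ge1$ it matches, up to logarithms, the optimal rate for regression [25], which is the case $\gamma=0$. The hypotheses differ in other respects. We use finitely many actions, realizability of all stationary policies rather than only the iterates, and coverage from $\bar\mu$. We do not track the dependence of constants on $d$.

We now show that the full coefficient in Theorem 3 cannot be replaced by a unilateral one. Say that a family of games has *dimension* $D$ if the states carry known labels, every $Q^\pi$ depends only on the label and the action, and there are $D$ label–action pairs. All $Q^\pi$ are then exactly linear in $D$ known features. Assumption 1 holds for every $\varepsilon>0$ with $\log N\le D\log(2+H/\varepsilon)$.

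*Theorem 4 (Strategies Cannot Be Learned):* Let $H\ge2$ be an integer and $\gamma=1-1/H$. For each $n$ in the ranges below, there is a finite family of finite games with the listed properties. The data form one stationary trajectory with $\alpha_m\le\gamma^{m-1}$. Every algorithm that outputs a strategy $\hat\pi_1$ from $n$ transitions satisfies
$$\mathbb E\big[v^*-\underline J(\hat\pi_1)\big]\ge2^{-15}$$
in some game of the family.

**(a)** Let $p\in[0,1/2]$ and $np^H\le1/8$. The games are turn-based with two actions per player, $D=8H+28$, and $C^{\rm uni}_\nu\le32$. The behavior policy and $\mu$ are known, and each player takes each action with probability at least $p$.

**(b)** Let $n\le2^H/8$. The games are turn-based with two actions per player and $D=8H+28$. One of two known deterministic pairs is an equilibrium whose unilateral coefficient from $\nu$ is at most $64H$.

**(c)** Let $n\le2^{H^2}/8$. Then $D\le4H^24^H$ and $C^{\rm uni}_\nu\vee C^{\rm uni}_{\bar\mu}\le16H^44^H$.

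*Remark 3:* With $p=0$ and $H=2$, part (a) applies to every $n$, with $D=44$ and $C^{\rm uni}_\nu\le32$. Only the number of states grows with $n$. With $p=1/2$, it gives an exponential bound for the uniform behavior policy. Part (b) shows that a small class of candidate equilibria does not restore polynomial sample complexity. In part (c), the dimension and both coefficients are $2^{O(H)}$, so no polynomial in them suffices, although Theorem 3 estimates $Q^*$ there.

## VI. CONCLUSION

With stationary data and realizability of all strategy pairs, average Bellman errors determine the value of a zero-sum game whenever an equilibrium is unilaterally covered. They also yield an equilibrium when all pairs are covered. Completeness is needed for neither task. It cannot simply be dropped when the goal is an equilibrium and coverage is only unilateral, because the data may then fail to distinguish a safe strategy from an exploitable one. The optimal powers of $H$ and an efficient version of the value estimator remain open.

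## APPENDIX

### A. Proof of Lemma 1

Fix a state and put $t=\operatorname{val}((f+g)/2)$. Property 1 is immediate.

If $I_f$ and $I_g$ intersect, both $\psi_{f,g}$ and $\psi_{g,f}$ equal $\Pi_{I_f\cap I_g}t$. Otherwise they are the two nearest endpoints of the intervals. Their distance is then at most $|f(x,a)-g(x,a)|$ for every $a$. This proves Property 2.

By monotonicity, the interval $[\operatorname{val}(f\wedge g),\operatorname{val}(f\vee g)]$ contains $t$, $\operatorname{val}f$, and $\operatorname{val}g$. Since $\operatorname{val}g\in I_g$, the projection of a point onto $I_g$ lies between that point and $\operatorname{val}g$. The same holds for $f$. Both projections therefore preserve the interval, which proves Property 3.

Finally, $\Pi_{[l,u]}t$ is the median of $l,t,u$. The median, minimum, maximum, and matrix game value are all 1-Lipschitz in the maximum norm. This proves Property 4. □

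### B. Proof of Lemma 2

By Property 4, the right-hand side of (2) is a $\gamma$-contraction on pairs of bounded measurable functions. Hence it has a unique fixed point.

At a state $x$, let $a^-$ and $a^+$ be the first joint actions that minimize and maximize $q(x,\cdot)$. Let the two players independently use their components of $a^+$ with probability $y$, and their components of $a^-$ otherwise. The resulting average of $q(x,\cdot)$ is a polynomial in $y$. At $y=0$ and $y=1$ it equals the endpoints of $I_q(x)$.

By Property 1, it equals $\psi_{q,q'}(x)$ for some $y\in[0,1]$. The least such $y$ is measurable in $x$. It defines a pair $\pi$ with $q=r+\gamma P[q(\cdot,\pi)]$, so $q=Q^\pi$. The argument for $q'$ is the same. □

### C. Proof of Proposition 1

By symmetry, it suffices to work in $M$. Put $W=\operatorname{val}(q\vee q')$. Property 3 and (2) give $q\le r+\gamma PW$.

Given $\pi_2$, let $\pi_1$ maximize $(q+e)(x,\pi)$ at each state. Since $q\vee q'\le q+e$,
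$$W(x)\le(q+e)(x,\pi)\le(r+e+\gamma PW)(x,\pi).$$
Iterating gives $W\le V^\pi+G^\pi e$.

For the second claim, put $W=\operatorname{val}(q\wedge q')$, so that $q\ge r+\gamma PW$. Given $\pi_1$, let $\pi_2$ minimize $(q-e)(x,\pi)$. Then $W(x)\ge(r-e+\gamma PW)(x,\pi)$, and we iterate again. □

### D. Proof of Proposition 2

For any $f,g\in\mathcal F$, put $u=s_M(f,g)+\tau^2$ and $u'=s_{M'}(f,g)+\tau^2$. Consistency gives $|u-u'|\le(u+u')/6$. Hence
$$u\le2u',\qquad u'\le2u,\qquad \mathcal L_M(f,g)-\mathcal L_{M'}(f,g)\le\frac\kappa6(u+u')\le\frac{\kappa u}2. \tag{6}$$

By Lemma 2 and Assumption 1, choose $f,g\in\mathcal F$ within $\varepsilon$ of $q,q'$, respectively. Property 4 and (2) give
$$|r+\gamma P\psi_{f,g}-f|\le2\varepsilon,\qquad |r'+\gamma P'\psi_{g,f}-g|\le2\varepsilon.$$
Put $O=f-g$. The second inequality yields $\mathcal L_{M'}(f,g)\le2\varepsilon\|O\|_{\mu'}$.

In $M$, decompose
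$$r+\gamma P\psi_{g,f}-g=O+(r+\gamma P\psi_{f,g}-f)+\gamma P(\psi_{g,f}-\psi_{f,g}).$$
Let $h(x)=\min_a|O(x,a)|$. By Property 2, Jensen's inequality, and (1), the last term has $L^2(\mu)$-norm at most
$$\gamma\|h\|_{\mu P}\le\sqrt\gamma\,\|h\|_{\bar\mu}\le\sqrt\gamma\,\|O\|_\mu.$$
Taking the inner product with $O$ gives
$$\mathcal L_M(f,g)\ge\kappa\|O\|_\mu^2-2\varepsilon\|O\|_\mu.$$

Combine these bounds with (6). Since $2(1+\sqrt2)\varepsilon\le\kappa\tau$, we obtain
$$\kappa(u-\tau^2)-\kappa\tau\sqrt u\le\kappa u/2.$$
Thus $\sqrt u\le(1+\sqrt3)\tau$ and $\sqrt{u'}\le\sqrt{2u}\le4\tau$. Replacing $O$ by $q-q'$ adds at most $2\varepsilon\le\tau$ to either norm. □

### E. Proofs of Lemma 3 and Theorem 1

Put $h=w-\mathbb Ew$, so that $|h|\le2b$ and $\mathbb Eh^2\le\sigma^2$. Let $\Sigma_n=\sum_{i\le n}h(Z_i)$. The independent case is Bernstein's inequality.

Under exponential mixing, Modha and Masry [22, Theorem 4.3] give
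$$\mathbb P(|\Sigma_n|\ge ny)\le2(1+4e^{-2}\bar\alpha)\exp\Big(-\frac{3y^2n^{(\eta)}}{6\sigma^2+4by}\Big),$$
where $n^{(\eta)}=\lfloor n/\lceil(8n/c_0)^{1/(1+\eta)}\rceil\rfloor$. As $t\ge1$, the prefactor is absorbed by decreasing $n_e$ by a constant factor. Bounded values of $n$ are absorbed too, since Definition 2 is trivial for $n_e\le1/2$.

If $\eta\ge1$, then $\alpha_m\le e^{-2cm}$ for some $c>0$, because $\alpha_m\le1/4$. Under this condition, Merlevède *et al.* [23, Theorem 2] give
$$\mathbb P(|\Sigma_n|\ge y)\le2\exp\Big(-\frac{c'y^2}{nv^2+b^2+by\log^2n}\Big),$$
where $c'$ depends only on $c$ and
$$v^2=\mathbb Eh^2+2\sum_{m\ge1}|\operatorname{Cov}(h(Z_1),h(Z_{1+m}))|.$$
Each covariance is at most $\sigma^2\wedge16b^2\alpha_m$ in absolute value. Splitting the sum at a multiple of $\log n$ gives $v^2\lesssim\sigma^2\log n+b^2/n$. Substitution proves Lemma 3.

For Theorem 1, put $t=\log(4N^2/\delta)$ and $\Delta=H\sqrt{t/n_e}\le\kappa\tau/6$. Fix $f,g$ and write $s=s_M(f,g)$. We have $|f-g|\le H$ and $|R+\gamma\psi_{g,f}-g|\le H$. The summands of $\widehat{\mathcal L}$ and of $\hat s$ are therefore bounded by $H^2$ and have second moment at most $H^2s$.

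Except with probability $2e^{-t}$, each deviation is at most
$$\Delta\sqrt s+\Delta^2\le\frac\kappa{12}(s+\tau^2)+\frac\kappa{36}\tau^2<\frac\kappa6(s+\tau^2).$$
A union bound over the $2N^2$ averages completes the proof. □

### F. Proof of Lemma 4

The ball $\mathcal H^\zeta$ has a uniform $\varepsilon/2$-net, consisting of its own members, with logarithmic size $O(\varepsilon^{-d/\zeta})$ [24, Theorem 2.7.1]. ReLU networks are dense in $C([0,1]^d)$, so each net point can be replaced by a network within $\varepsilon/2$. Clipping to $[0,H]$ takes two more ReLU units and does not increase the distance to any $Q^\pi$. Every ReLU network can be written as a ResNet [1, Lemma A.3]. Let $\mathcal F$ consist of all choices of one such ResNet per action. □

### G. Proof of Theorem 2

Work on the event of Theorem 1. The true model $M$ is allowed in the supremum defining $\hat v$, which gives the left inequality in (5).

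Now fix a consistent $M'$ and strategies $\pi_1,\pi_2$. Let $(q,q')$ solve (2). Apply the second part of Proposition 1 in $M'$ and the first part in $M$. Together with (3) and Proposition 2, they give
$$\begin{aligned}
\underline J'(\pi_1)-5H\tau\sqrt{C'_\nu(\pi_1)}
&\le\nu\big(\operatorname{val}(q\wedge q')\big)\\
&\le\nu\big(\operatorname{val}(q\vee q')\big)
\le\overline J(\pi_2)+5H\tau\sqrt{C_\nu(\pi_2)}.
\end{aligned}$$
The last expression is nonnegative. Taking the supremum over $M'$ and $\pi_1$ proves (5).

An equilibrium has $\underline J(\pi_1^*)=\overline J(\pi_2^*)=v^*$. The final bound follows from (4) and $1/\kappa\le2H$. □

### H. Proofs of Theorem 3 and Corollary 1

Put $C=C^{\rm uni}_{\bar\mu}$, which we may assume finite. The model $M'$ chosen in Step 4 has the corresponding coefficient at most $2C$. Let $(q,q')$ solve (2), and put $V=\psi_{q,q'}$ and $e=|q-q'|$.

Let $\pi^*$ be an equilibrium of $M$. By Property 3 and Proposition 1, there are $\pi_1,\pi_2$ with
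$$V^*-G^{\pi_1^*,\pi_2}e\le V\le V^*+G^{\pi_1,\pi_2^*}e.$$
Use (1), (3), and Proposition 2, and take the infimum over $\pi^*$. This gives
$$\|q-Q^*\|_\mu=\gamma\|P(V-V^*)\|_\mu\le\|V-V^*\|_{\bar\mu}\le10H\tau\sqrt C.$$
The same argument in $M'$ gives $\|q'-\widehat Q\|_{\mu'}\le10H\tau\sqrt{2C}$.

Both $q'$ and $\widehat Q$ lie within $\varepsilon$ of $\mathcal F$. Applying (6) to their approximants yields
$$\|q'-\widehat Q\|_\mu\le2\varepsilon+\sqrt2\big(10H\tau\sqrt{2C}+2\varepsilon+\tau\big)\le20H\tau\sqrt C+3\tau.$$
Since $\|q-q'\|_\mu\le5\tau$, the triangle inequality proves the first bound.

Next put $E(x)=\max_a|\widehat Q-Q^*|(x,a)$ and $\pi=(\hat\pi_1,\pi_2)$. Then
$$V^*\le\operatorname{val}\widehat Q+E\le\widehat Q(\cdot,\pi)+E\le Q^*(\cdot,\pi)+2E.$$
Iterating gives $V^*-V^\pi\le2G^\pi E$. Partitioning the states by the action that attains $E$ shows that
$$\|E\|^2_{\bar d^\pi_\nu}\le C^{\rm all}_\nu\|\widehat Q-Q^*\|_\mu^2.$$
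The first inequality in (3) now proves the second bound. The argument for player 2 is symmetric.

In Corollary 1, Lemma 4 and (4) give
$$\tau\lesssim\varepsilon+\sqrt{(\varepsilon^{-d/\zeta}+\log n)/n_e}\lesssim n_e^{-\zeta/(2\zeta+d)}.$$
Each error is at most $H$, so the exceptional event contributes at most $H/n$. □

### I. Proof of Theorem 4

**Step 1: The common form of the games.** A state is a pair $(z,i)$ of a label and an index $i\in\{1,\dots,S\}$, where $S$ is a large multiple of $2H$. A game is specified by a secret $\theta$ and a permutation $\sigma$ of the indices. The *type* of $(z,i)$ is $\sigma(i)$ modulo 2 in (a) and (b), and modulo $H$ in (c).

The distribution $\nu$ has a root label and a uniform index. After each move, the index is redrawn uniformly. Independently, with probability $1-\gamma$, the label is reset to the root. Otherwise it follows a *base rule*, which has an absorbing label $\bot$.

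The reward is one minus a cost. The cost is zero except at certain *top* labels, from which the base rule leads to $\bot$. In all three constructions, the base rule depends on the type only at labels from which it cannot lead to any cost.

Put $\beta=\gamma^2$. The first reset time $T$ is independent of the play and satisfies $\mathbb P(T>t)=\gamma^t$. Thus the discounted cost from $(x,a)$ equals the $\beta$-discounted cost under the base rule, plus a constant depending only on $\pi$.

The base cost vanishes at labels where types matter. At other labels it does not depend on the current index, because the next index is uniform. Hence every $Q^\pi$ depends only on the label and the action. The additive constant does not affect saddle points, so equilibria of the base game remain equilibria with resets.

Let $\lambda^\pi_{\xi,t}$ be the state–action law at time $t$ under the base rule, and let $b$ be the behavior pair. Splitting at resets gives
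$$\begin{gathered}
d^\pi_\xi=(1-\gamma)\sum_{t\ge0}\beta^t\lambda^\pi_{\xi,t}+\frac\gamma{1+\gamma}d^\pi_\nu,\\
d^\pi_\nu=(1-\beta)\sum_{t\ge0}\beta^t\lambda^\pi_{\nu,t},\qquad
\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\lambda^b_{\nu,t}.
\end{gathered} \tag{7}$$
Here $\mu$ is the unique stationary law under $b$. The resets also give $\alpha_m\le\gamma^{m-1}$.

By (7), if $\lambda^\pi_{\nu,t}\le K\lambda^b_{\nu,t}$ for all $t$, then $C_\nu(\pi)\le2K$. In every state marginal considered below, the index is uniform given the label. We repeatedly use $\gamma\ge1/2$ and $\gamma^H\ge1/4$.

**Step 2: The three families.**

*Family (a).* Let $\theta\in\{1,2\}$. The labels are the root, a choice label, $\bot$, and $(j,\ell)$ for $j\in\{1,2\}$ and $0\le\ell\le H+1$. With four joint actions, $D=4(2H+7)$. The base rule is as follows, and the idle player's action is ignored.

- At the root, player 2 exits to $\bot$ or enters the choice label.
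- At the choice label, player 1 selects a side $j$ and moves to the gate $(j,0)$.
- At a gate, player 1 selects a bit. On side $\theta$, play goes to $\bot$ if the bit equals the type, and to $(\theta,1)$ otherwise. On the other side, it goes to $\bot$ or $(j,1)$ with equal probabilities.
- At $(j,\ell)$ with $1\le\ell\le H$, player 2 stops, going to $\bot$, or climbs to $(j,\ell+1)$.
- The top label $(j,H+1)$ has cost $\mathbf 1\{j\ne\theta\}$.

The behavior pair climbs with probability $p$ and makes all other choices uniformly. It does not depend on $(\theta,\sigma)$, and neither does $\mu$. The top labels have total $\mu$-mass at most $p^H$.

Let $\pi_1^*$ select side $\theta$ and match the type at the gate. Let $\pi_2^*$ exit at the root and climb elsewhere. Side $\theta$ has zero base cost and all costs are nonnegative. This pair is therefore an equilibrium, and $v^*=H$.

Under a unilateral deviation, the base rule visits only the root, the choice label, $(\theta,0)$, and $\bot$. At the relevant times, these have behavior probabilities at least $1,1/2,1/4,1/2$, respectively. Each joint action there has probability $1/4$. Thus $K=16$ and $C^{\rm uni}_\nu\le32$.

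*Family (b).* Keep these labels and costs, but let both gates pass with probability $1/2$ regardless of type and action. Change the rules at levels $1\le\ell\le H$ as follows, with a failed climb leading to $\bot$.

| State | Behavior probability of climbing | Probability that a climb succeeds |
|---|---|---|
| Side $\theta$, type 0 | $\gamma$ | $1$ |
| Side $\theta$, type 1 | $1-\gamma$ | $0$ |
| Other side | $1/2$ | $\gamma$ |

Averaged over types, both sides give probability $\gamma/2$ to a successful climb, $(1-\gamma)/2$ to a failed climb, and $1/2$ to stopping. The top labels have $\mu$-mass at most $2^{-H}$.

Let $\pi_1^*$ select $\theta$ and use a fixed action elsewhere, and keep $\pi_2^*$. This is one of two known pairs. It is again an equilibrium, with $v^*=H$.

Deviations of player 1 visit only the root and $\bot$. Deviations of player 2 can enter only side $\theta$, where each level is passed with probability at most $1/2$. Label probabilities therefore exceed their behavior counterparts by a factor of at most $4\gamma^{-H}\le16$. Every joint action has behavior probability at least $1/(2H)$. Thus $K=32H$, which gives the coefficient $64H$.

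*Family (c).* Let $\theta\in\{1,\dots,2H\}$. The labels are $\bot$ and the sets $U\subseteq\{1,\dots,2H\}$ with $|U|\ge H$. The root is the full set. The top labels are the sets of size $H$, with cost $\mathbf 1\{\theta\in U\}$.

Player 1 selects an element $j\in\{1,\dots,2H\}$ and a guess of the type. Player 2 stops or climbs. Hence $D\le4H^24^H$. At a label with $|U|>H$, the base rule is as follows.

- Stopping leads to $\bot$.
- If $\theta\in U$, a climb is blocked with probability $1/H$. If $\theta\notin U$, it is blocked exactly when the guess is correct. A blocked climb leads to $\bot$.
- An unblocked climb removes $j$ from $U$, or removes $\min U$ if $j\notin U$.

Under $b$, player 1 acts uniformly and player 2 climbs with probability $2^{-H}$. Each joint action has probability at least $\omega=2^{-H}/(2H^2)$. The top labels have $\mu$-mass at most $2^{-H^2}$.

Let $\pi_1^*$ select $\theta$ and guess correctly, and let $\pi_2^*$ stop. From every label that is not a top label, $\pi_1^*$ guarantees zero base cost. So this pair is an equilibrium and $v^*=H$.

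Under any unilateral deviation, the base rule reaches $\bot$ within two steps from every state. Let $\widetilde P^\pi$ be its state transition kernel. Stationarity gives
$$\bar\mu\ge\gamma\bar\mu\widetilde P^b\ge\gamma\omega\,\bar\mu\widetilde P^\pi.$$
Consequently, $\xi\le K\bar\mu$ implies $\xi+\beta\xi\widetilde P^\pi\le(2K/\omega)\bar\mu$.

Since $\nu\le H\bar\mu$, (7) shows that $\bar d^\pi_\nu$ and $\bar d^\pi_{\bar\mu}$ are at most $(4/\omega)\bar\mu$ away from $\bot$. The same bound holds on $\bot$, whose $\bar\mu$-mass is at least $1/4$. Including the current action bounds both unilateral coefficients by $4/\omega^2=16H^44^H$.

**Step 3: The data hide the secret.** Draw $\sigma$ uniformly, and let $\mathbb P_\theta$ be the resulting law of the data.

At each time, the type is uniform and independent of the current label and the past. Labels and actions therefore form a stationary Markov chain whose kernel is obtained by averaging over types. In each family, this kernel does not depend on $\theta$.

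Let $i_1,\dots,i_{n+1}$ be the observed indices. The variables $\sigma(i_t)$ are independent and uniform. Their joint law with the labels and actions does not depend on $\sigma$, so together these variables are independent of $\sigma$. Conditionally on them, whenever the $\sigma(i_t)$ are distinct, the observed indices form a uniform tuple of distinct elements.

Define $\mathbb P_0$ by taking the common label–action chain, an independent uniform tuple of distinct indices, and all rewards equal to 1. The preceding observations give
$$\|\mathbb P_\theta-\mathbb P_0\|_{\rm TV}\le\frac{(n+1)^2}{S}+n\,\mu(\text{top labels}).$$
In each stated range of $n$, the second term is at most $1/8$. Taking $S\ge8(n+1)^2$ bounds the distance by $1/4$.

**Step 4: Exploiting the output.** For a strategy $\pi_1$, define numbers $w_\theta(\pi_1)\in[0,1]$ that do not depend on $\sigma$.

- In (a) and (b), $w_\theta$ is the probability that $\pi_1$ selects the side other than $\theta$ at the choice label.
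- In (c), $w_\theta$ is the probability that $\theta$ belongs to the final set when player 2 always climbs and blocking and resets are switched off.

In each family, the average of $w_\theta(\pi_1)$ over $\theta$ is $1/2$. Hence $\mathbb E_0w_\theta(\hat\pi_1)\ge1/2$ for some $\theta$. By Step 3, $\mathbb E_\theta w_\theta(\hat\pi_1)\ge1/4$. The same bound then holds for some fixed $\sigma$.

Let player 2 always enter and climb, and count only the cost incurred before the first reset. In (a) and (b), a top label is reached at time $H+3$, so this cost is at least
$$w_\theta\cdot\tfrac12\,\gamma^H\beta^{H+3}\ge2^{-13}w_\theta.$$
In (c), every label on a path whose final set contains $\theta$ also contains $\theta$. Each climb on that path is therefore unblocked with probability $\gamma$, and the cost is $\gamma^H\beta^Hw_\theta\ge2^{-6}w_\theta$.

Since $v^*=H$ corresponds to zero cost, the expected exploitability is at least $2^{-15}$ in all three cases. □
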